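# The Price of Locality in Path Generation with Curvature Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path generator converts a planned route into a curve that a vehicle can follow. Mollification does so with a sliding window, so that editing the route changes the output only nearby. We determine what this locality costs for the best possible method, linear or not. Suppose that a route, parametrized at roughly unit speed, can be followed within distance $\delta$ with curvature at most $\kappa$. The loss of a generator is the relative amount by which it may exceed these two limits. For small $\kappa\delta$ and a window of half-width $N\sqrt{\delta/\kappa}$ with $N$ large, we prove that the optimal worst-case loss has order
$$N^{-4/3}+\kappa\delta$$
in every dimension $n\ge3$, with constants independent of $n$. In the plane the upper bound also holds, and it is sharp when $\kappa\delta$ is at most a small multiple of $N^{-4/3}$. For trajectories with bounded acceleration, the optimal loss has order $N^{-4/3}$ in every dimension. The second term reflects a long-range effect: in space, moving one waypoint can force a change along the entire generated path.

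## I. Introduction

A planner usually delivers a polygonal route, whereas a wheeled or fixed-wing vehicle needs a curve of bounded curvature [3]. The path generator that connects them must respect the turning limit of the vehicle and stay within the clearance around the route. It should also be local, because routes are long, arrive progressively, and are edited during the mission.

González-Calvin, Jiménez and García de Marina [1] proposed mollification as such a generator. They bound the curvature at a corner, and along a polygonal route whose corners do not interact. A later variant preserves the waypoints and also has explicit curvature bounds [2]. Bounds of this kind describe the output of one method. They do not tell a designer whether a feasible path will be found whenever one exists, or how much is lost by looking only at a window.

Related questions have been studied for interpolation. Favard's local interpolant has a derivative within a constant factor of the smallest possible [4], [5], and alternating data are extremal for the comparison between differences and derivatives on a uniform grid [6]. Fefferman [7] patches nearly optimal local extensions with slowly varying partitions of unity, while Fefferman and Klartag [8] show that boundedly many data points need not determine the optimal norm up to a factor close to one. In online optimization, averaging fixed-horizon solutions gives a competitive ratio $1+O(1/N)$ with lookahead $N$ [9]. For a bound on acceleration, slow blending of this kind gives a loss $O(1/N)$. A bound on curvature has the further difficulty of not being convex.

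In this paper we find the optimal order of the loss, for long windows and tolerances that are small compared with the turning radius. Slow blending is not optimal. A correction of the blend improves $N^{-1}$ to $N^{-4/3}$, and a slalom shows that no generator does better. The lack of convexity adds at most $O(\kappa\delta)$, and in dimension at least three no finite window removes this term. The input may have any number of interacting corners. Mollification remains part of the construction, where it supplies the coordinates that make the curvature constraint almost convex.

Section II fixes the notation, and Section III states the problem and the results. Section IV constructs the corrected blend. Section V applies it to curvature and defines the generator. Section VI proves the lower bounds, and Section VII concludes.

## II. Notation

A path is a continuous map from an interval to $\mathbb R^n$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\mathbf e_1,\mathbf e_2,\dots$ for the standard basis. Functions of class $C^{1,1}$ have a locally Lipschitz derivative, and statements about their second derivatives hold almost everywhere. On an interval of length $r$, Taylor's formula gives
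$$\sup|y'|\le \frac2r\sup|y|+r\sup|y''|. \tag{1}$$
We denote by $\varphi$ the standard mollifier, proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$, zero elsewhere, and of integral one. We put $\varphi_r(t)=r^{-1}\varphi(t/r)$.

The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. In particular, they never depend on the dimension.

Given a curvature limit $\kappa$, a tolerance $\delta$ and a window half-width $\varepsilon$, we set
$$\rho=\sqrt{\delta/\kappa},\qquad \beta=\kappa\delta,\qquad N=\varepsilon/\rho .$$
Thus $\rho$ is the length scale on which the vehicle can move sideways by $\delta$. Throughout, $N\ge N_0$ for a large absolute constant $N_0$. In all statements about curvature, $\beta\le\beta_0$ for a small absolute constant $\beta_0$.

## III. Path generation with a finite window

### A. Requirements

**Definition 1 (Solutions).** A path $F$ has *curvature at most $k$* if $F=\gamma\circ s$, where $s$ is continuous and nondecreasing and $\gamma$ is a unit-speed curve with $k$-Lipschitz tangent. We call $F$ an *$\eta$-solution* for $f$ on an interval $I$ if, on $I$, it has curvature at most $(1+\eta)\kappa$ and
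$$|F(t)-f(t)|\le(1+\eta)\delta .$$
The path $f$ is *feasible* on $I$ if it has a $0$-solution there. When $I$ is not mentioned, $I=\mathbb R$.

Since $s$ is free, the tolerance is measured in the sense of the Fréchet distance. A window in the parameter $t$ is meaningful only if $t$ roughly measures progress along the route, so we impose the following normalization.

**Assumption 1.** The input is *paced*: $|f(t+\rho)-f(t)|\ge\rho/2$ for all $t$, and $|f(t')-f(t)|\le2\rho$ whenever $|t'-t|\le\rho$.

**Remark 1.** A feasible route can be paced while it is read. Place a mark each time it first reaches distance $\rho/4$ from the previous mark, and let the parameter increase by $\rho/4$ between marks. A $0$-solution gains arc length $\rho/4+O(\delta)$ between marks, which gives Assumption 1.

**Problem 1 (Local path generation).** Find the smallest $\eta$ for which there is a map $T$, defined on paced paths $f:\mathbb R\to\mathbb R^n$, such that:

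1. $T$ has *window* $\varepsilon$, that is, $Tf(t)=T\tilde f(t)$ whenever $f=\tilde f$ on $[t-\varepsilon,t+\varepsilon]$.
2. $T$ has *loss* at most $\eta$, that is, $Tf$ is an $\eta$-solution for every feasible $f$.

We call $T$ a generator and denote the infimum of such $\eta$ by $\eta^*$. The generator may depend on $\kappa$, $\delta$ and $\varepsilon$. It need not be linear, continuous, or invariant under shifts of $t$.

For trajectory tracking there is a *timed* version of these definitions. The curvature condition is replaced by $F\in C^{1,1}$ and $|F''|\le(1+\eta)\kappa$, and Assumption 1 is dropped. We denote the optimal loss by $\eta^*_{\rm timed}$.

**Remark 2.** Let $f$ be paced and $\eta\le1$. If $F$ is an $\eta$-solution on two intervals whose overlap has length at least $\rho$, then it is one on their union. Indeed, $s$ is the arc length of $F$, and the overlap contains a nondegenerate arc. The same patching property is immediate for timed solutions.

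**Example 1 (Convolution has loss at least one).** Let $f(t)=(t,\delta z(t))$, where $z=1$ except for a narrow triangular dip to $-1$. The horizontal axis is a $0$-solution. Fix any integrable kernel of integral one. As the dip narrows, the second component of the convolved path tends uniformly to $\delta$. Its distance to the tip of the dip therefore has lower limit at least $2\delta$.

### B. Main results

**Theorem 1 (The price of locality).** Let $\beta\le\beta_0$ and $N\ge N_0$. The following statements hold:

1. If $n\ge2$, then $\eta^*\le C(N^{-4/3}+\beta)$.
2. If $n\ge3$, then $\eta^*\ge c(N^{-4/3}+\beta)$.
3. If $n=2$ and $\beta\le cN^{-4/3}$, then $\eta^*\ge cN^{-4/3}$.

The third statement covers windows of up to a constant times $\beta^{-1/4}$ turning radii.

**Theorem 2 (Trajectories).** For all $n\ge1$, $\kappa,\delta>0$ and $N\ge N_0$,
$$cN^{-4/3}\le\eta^*_{\rm timed}\le CN^{-4/3}.$$

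The same arguments show how accurately feasibility can be certified one window at a time.

**Theorem 3 (From local to global feasibility).** Let $n\ge2$, $\beta\le\beta_0$ and $N\ge N_0$. A paced path that is feasible on every interval of length $\varepsilon$ has a $C(N^{-4/3}+\beta)$-solution on $\mathbb R$. This order is optimal if $n\ge3$, and also if $n=2$ and $\beta\le cN^{-4/3}$.

## IV. Joining two trajectories

In this section we work with timed solutions and rescale time and space so that $\kappa=\delta=1$.

Let $g_0,g_1$ be two solutions on $[0,N]$ and let $e=g_1-g_0$. If $\chi$ goes from $0$ to $1$, the acceleration of the blend $g_0+\chi e$ contains the error $2\chi'e'+\chi''e$, of order $1/N$. On the other hand, the blend has spare clearance where $e\ne0$ and spare acceleration where $e''\neq0$. We use these reserves to cancel most of the error. By duality, this reduces to an estimate for a Wronskian.

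### A. A Wronskian estimate

**Lemma 1.** Let $J$ be a compact interval of length $\ell\ge20$. Let $h\in C^2(J,\mathbb R^m)$ and $e\in C^{1,1}(J,\mathbb R^m)$, with $|e|\le3$ and $|e''|\le2$. Define
$$W=\langle h,e'\rangle-\langle h',e\rangle,\qquad Q=\int_J\big(|h|+|h''|\big),$$
$$S=\int_J\big(|\langle h,e''\rangle|+|h||e''|^2+|e|^2|h''|\big).$$
Then $\max_J|W|\le C\big(\sqrt{QS}+Q\ell^{-2}\big)$.

*Proof.* By homogeneity in $h$ we may assume $Q=1$. Put $V=\max\{\sqrt S,\ell^{-2}\}$. The Cauchy–Schwarz inequality gives
$$\int_J\big(|h||e''|+|e||h''|\big)\le V. \tag{2}$$
Since $W'=\langle h,e''\rangle-\langle h'',e\rangle$, the oscillation of $W$ is at most $V$. It is therefore enough to bound $p=\min_J|W|$. We suppose that $p\ge LV$ for a large absolute constant $L$ and reach a contradiction. The constants $C$ below do not depend on $L$.

*Step 1: we find $t_0$, at distance at least $\ell/5$ from the ends of $J$, with*
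$$|h(t_0)||e'(t_0)|\le p/2,\qquad |h'(t_0)|\le C/\ell. \tag{3}$$
By the pigeonhole principle, the middle fifth of $J$ contains an interval $[t_1-1,t_1+1]$ on which $|h|+|h''|$ has integral at most $20/\ell$. On this interval $|h|,|h'|\le C/\ell$. If the first inequality of (3) holds at $t_1$, we are done.

Otherwise, $v=e'(t_1)$ satisfies $|v|\ge p\ell/C$. Reversing time if necessary, assume $\langle e(t_1),v\rangle\ge0$. Let $t_0$ be the first time in $[t_1,t_1+\ell/5]$ at which $|h||e'|\le p/2$, or the right endpoint if there is none. By (2),
$$\int_{t_1}^{t_0}\frac{|e''|}{|e'|}\le\frac2p\int_J|h||e''|\le\frac2L .$$
Hence $|e'|\le\exp(2/L)|v|$ on $[t_1,t_0]$. For large $L$ it follows that, on this interval,
$$|e'-v|\le|v|/2,\qquad |e(t)|\ge|v|(t-t_1)/2 .$$
If $t_0=t_1+\ell/5$, then $|v|\le30/\ell$, and so $|h|\ge p/(3|v|)\ge p\ell/90$ on $[t_1,t_0]$. This gives $1\ge p\ell^2/450\ge L/450$, which is false. Thus the first inequality of (3) holds. The second is already known if $t_0\le t_1+1$. Otherwise it follows from (2), because
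$$\int_{t_1+1}^{t_0}|h''|\le 2V/|v|\le C/\ell .$$

*Step 2: we find an interval on which $h$ is almost affine.* Put $b=h'(t_0)$, $B=|b|$ and $\psi=\langle b,e\rangle$. By (3) and $|W(t_0)|\ge p$, we have $|\psi(t_0)|\ge p/2$. In particular $B\ge p/6$. Replacing $e$ by $-e$ if necessary, assume $\psi(t_0)\ge p/2$.

Choose a direction in which the derivative of $\psi$ at $t_0$ is nonnegative. Let $I$ be the longest interval issuing from $t_0$ in that direction, of length $r\le\ell/5$, on which $\psi\ge p/4$. On $I$ we have $|e|\ge p/(4B)$. Hence, using $B\le C/\ell$,
$$\int_I|h''|\le\frac{16B^2V^2}{p^2}\le\frac{16B^2}{L^2}\le\frac B\ell .$$
Let $t_*$ minimize $|h|$ on $I$, and write $a=h(t_*)$ and $x=t-t_*$. Then, on $I$,
$$|h-a-xb|\le B|x|/\ell,\qquad |h|\ge\max\{|a|,\,B|x|/4\}, \tag{4}$$
where the last bound uses $|h-a|\le2|h|$. Integrating it gives $1\ge Br^2/16$. Therefore
$$r\le4/\sqrt B\le4\ell\sqrt{6/L}<\ell/5 .$$
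By maximality, $\psi=p/4$ at the far end of $I$. Taylor's formula and the choice of direction now give
$$\frac p4\le r\int_I|\psi''|\le\frac4{\sqrt B}\int_I|\psi''|. \tag{5}$$

*Step 3: we bound the last integral.* Put $r_0=V/\sqrt B$ and $r_1=\max\{r_0,|a|/B\}$. Consider first the part of $I$ where $|x|\le r_1$. If $r_1=r_0$, it contributes at most $4Br_0$, since $|e''|\le2$. If $r_1=|a|/B$, then $|h|\ge|a|$ and the Cauchy–Schwarz inequality bound its contribution by
$$B\sqrt{2r_1V^2/|a|}=\sqrt2\,Br_0 .$$

On the rest of $I$, the first inequality of (4) gives
$$|\psi''|\le\frac{|\langle h,e''\rangle|}{|x|}+\frac{|a|}{|x|}|e''|+\frac B\ell|e''| .$$
The second inequality of (4) gives $\int_I|x||e''|^2\le4r_0^2$. Over the part of $I$ where $|x|>r_1$ we also have
$$\int|x|^{-3}\le r_1^{-2},\qquad \int|x|^{-1}\le r/r_0\le4/V\le4\ell^2 .$$
Using the Cauchy–Schwarz inequality for the last two terms, we see that this part contributes at most
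$$\frac{V^2}{r_1}+\frac{2r_0|a|}{r_1}+\frac B\ell\cdot2r_0\cdot2\ell\le7Br_0 .$$
Thus $\int_I|\psi''|\le11V\sqrt B$, and (5) yields $p\le176V$. This contradicts $p\ge LV$. ∎

### B. The corrected blend

**Proposition 1 (Joining trajectories).** Let $N$ be sufficiently large, and let $g_0,g_1\in C^{1,1}([0,N],\mathbb R^m)$ satisfy $|g_i''|\le1$. Suppose that $e=g_1-g_0$ satisfies $|e|\le3$. Put
$$\chi(t)=\sin^2\frac{\pi t}{2N},\qquad\theta=\chi(1-\chi).$$
Then, with $\eta=CN^{-4/3}$, there is $w\in C^{1,1}(\mathbb R,\mathbb R^m)$, vanishing outside $[0,N]$, such that on $[0,N]$
$$|w|\le\tfrac1{20}\theta|e|^2+\eta,\qquad |(g_0+\chi e+w)''|\le1+\eta .$$

*Proof.* Let $G=g_0+\chi e$. We first show that every $h\in C^2([0,N],\mathbb R^m)$ satisfies
$$\int\langle h,G''\rangle\le(1+\eta)\int|h|+\int\Big(\tfrac1{20}\theta|e|^2+\eta\Big)|h''| . \tag{6}$$
Put $D_i=|h|-\langle h,g_i''\rangle\ge0$ and $D=D_0+D_1$. Where $h\ne0$ we have $|h|\,\big|g_i''-h/|h|\big|^2\le2D_i$. Hence
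$$|\langle h,e''\rangle|\le D,\qquad|h||e''|^2\le4D. \tag{7}$$
With $W$ as in Lemma 1,
$$\langle h,2\chi'e'+\chi''e\rangle=\chi'W+\big(\chi'\langle h,e\rangle\big)' .$$
Since $\chi'$ vanishes at both ends and $\chi,1-\chi\ge\theta$, we obtain
$$\int\langle h,G''\rangle\le\int|h|-\int\theta D+\int\chi'|W| . \tag{8}$$

Divide $[0,N]$ into equal cells $J$ of length $\ell\in[N^{1/3},2N^{1/3}]$. Let $Q_J,S_J$ be the quantities of Lemma 1, so that $S_J\le9Q_J$, and let $\nu_J=\min_J\sqrt\theta$. We have $\chi'=\pi\sqrt\theta/N$, the function $\sqrt\theta$ is $\pi/(2N)$-Lipschitz, and $\ell/N\le8\ell^{-2}$. Lemma 1 and Young's inequality therefore give
$$
\begin{aligned}
\int_J\chi'|W|&\le C\ell^{-2}(\nu_J+\ell^{-2})\big(\sqrt{Q_JS_J}+Q_J\ell^{-2}\big)\\
&\le\tfrac1{20}\nu_J^2S_J+C\ell^{-4}Q_J .
\end{aligned}
$$
By (7), $\nu_J^2S_J\le\int_J\theta\,(5D+|e|^2|h''|)$. Summing over the cells and substituting in (8) proves (6).

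The right-hand side of (6) is a weighted $L^1\times L^1$ norm of the pair $(h,h'')$. By the Hahn–Banach theorem, there are measurable functions $k,w$ with $|k|\le1+\eta$ and $|w|\le\frac1{20}\theta|e|^2+\eta$ such that
$$\int\langle h,G''\rangle=\int\langle h,k\rangle-\int\langle h'',w\rangle$$
for all $h\in C^2([0,N],\mathbb R^m)$. Extend $w$ by zero. No boundary conditions were imposed on $h$, so the distributional second derivative of $w$ on $\mathbb R$ is the bounded function that equals $k-G''$ on $[0,N]$ and zero elsewhere. Thus $w$ has a $C^{1,1}$ representative, and $(G+w)''=k$. ∎

If $g_0,g_1$ are timed $0$-solutions for $f$, then $|G-f|^2\le1-\theta|e|^2$, and so $|G-f|\le1-\theta|e|^2/2$. Hence $G+w$ is a timed $\eta$-solution. It has the position and velocity of $g_0$ at $0$, and those of $g_1$ at $N$.

## V. Curvature guarantees for an arbitrary feasible route

In all arguments about curvature we now rescale so that $\kappa=1$. Then $\delta=\beta=\rho^2$.

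### A. Coordinates along a reference curve

Fix a sufficiently large absolute constant $A$. A *reference curve* is a unit-speed $C^3$ curve $\Gamma$ with $|\Gamma''|\le A$ and $|\Gamma'''|\le A/\rho$. We use a parallel normal frame [10], that is, isometries $E(u):\mathbb R^{n-1}\to\Gamma'(u)^\perp$ solving $E'y=-\langle\Gamma'',Ey\rangle\Gamma'$. Define $K$ and $\Psi$ by
$$\Gamma''(\rho X)=E(\rho X)K(X),\qquad\Psi(X,Y)=\Gamma(\rho X)+\beta E(\rho X)Y .$$
Then $|K|,|K'|\le A$. We also set
$$\|(X,Y)\|=\big(X^2/\beta+|Y|^2\big)^{1/2}.$$

**Definition 2 (Chart).** We call $\Psi$ a *chart* for $f$ on $I$ if $f=\Psi(X_f,Y_f)$ on $I$ for continuous functions $X_f,Y_f$ such that:

1. $|Y_f|\le A$, and $\Psi$ is defined for $X$ within distance $1$ of $X_f(I)$.
2. $X_f(t+\rho)-X_f(t)\ge1/4$, and $|X_f(t')-X_f(t)|\le4$ for $|t'-t|\le\rho$.

The next lemma shows that distances and curvatures take a simple form in a chart, with errors of order $\beta$.

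**Lemma 2.** The following statements hold:

1. If $X-\tilde X$, $Y$ and $\tilde Y$ are $O(1)$, then
$$|\Psi(X,Y)-\Psi(\tilde X,\tilde Y)|=(1+O(\beta))\,\beta\,\|(X-\tilde X,Y-\tilde Y)\| .$$
2. If $Y\in C^{1,1}$ and $Y,Y'=O(1)$, then the curve $X\mapsto\Psi(X,Y(X))$ has speed $(1+O(\beta))\rho$ and curvature $(1+O(\beta))|Y''+K|+O(\beta)$.
3. Let $\Psi$ be a chart for $f$ on an interval $I$ of length at least $\rho$, and let $F$ be an $\eta$-solution on $I$ with $\eta\le1$. Then $F=\Psi(\sigma,Y\circ\sigma)$, where $\sigma$ is continuous and nondecreasing, $Y\in C^{1,1}$, and $Y,Y'=O(1)$. Moreover, each of
$$|Y''+K|,\qquad\|(\sigma-X_f,\,Y\circ\sigma-Y_f)\|,\qquad|Y\circ X_f-Y_f|$$
is at most $1+\eta+C\beta$ wherever it is defined.

*Proof.* Write $u=\rho X$, $y=\beta Y$ and $k(u)=K(u/\rho)$. The differential of $(u,y)\mapsto\Gamma(u)+E(u)y$ is
$$(du,dy)\mapsto(1-\langle k,y\rangle)\,du\,\Gamma'+E\,dy. \tag{9}$$

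For the first statement, note that (9) differs by $O(\beta)$ from the orthogonal map $R(u)=(\Gamma',E)$, which is $A$-Lipschitz in $u$. Integrate along the segment between the two points, whose displacement in the coordinates $(u,y)$ we call $v$. The vectors $R(u)v$ have length $|v|$ and mutual distances $O(\rho|v|)$. Their average therefore has length $(1-O(\rho^2))|v|$, as required.

For the second statement, let dots denote derivatives in $u$. Then $y=O(\beta)$, $\dot y=O(\rho)$, $\ddot y=Y''$ and $\dot k=O(1/\rho)$. With $\lambda=1-\langle k,y\rangle=1+O(\beta)$, the velocity and the acceleration are
$$\lambda\Gamma'+E\dot y\qquad\text{and}\qquad\alpha\Gamma'+Ez,$$
where $\alpha=\dot\lambda-\langle k,\dot y\rangle=O(\rho)$ and $z=\lambda k+\ddot y=Y''+K+O(\beta)$. The velocity has norm $1+O(\beta)$. The exterior product of the two vectors is the orthogonal sum
$$\Gamma'\wedge E(\lambda z-\alpha\dot y)+E\dot y\wedge Ez .$$
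Its norm is $(1+O(\beta))|z|+O(\beta)$, which gives the curvature.

For the third statement, consider the $\|\cdot\|$-ball of radius $3$ about $(X_f(t),Y_f(t))$. By (9) and the first statement, $\Psi$ is a $C^2$ diffeomorphism on this ball and sends its boundary to distance more than $2\beta$ from $f(t)$. Hence $F(t)$ has unique coordinates in the ball, and they are continuous in $t$. Call the first one $\sigma(t)$.

On $[t,t+\rho]$, the path $F=\gamma\circ s$ stays within $O(\beta)$ of the tangent line to $\Gamma$ at $\rho X_f(t)$, and it advances along that line by at least $\rho/5$. Apply (1), on subarcs of length $\rho/5$, to the component of $\gamma$ normal to the line. It shows that $\gamma'$ is within $O(\rho)$ of one of the two directions of the line. By continuity and the net advance, this is always the forward direction. Now (9) gives $du/ds\ge1/2$ and $dy/ds=O(\rho)$.

Thus $\sigma$ is nondecreasing and the curve is a $C^{1,1}$ graph with $Y'=O(1)$. The first two bounds follow from the first two statements. Finally, by the Cauchy–Schwarz inequality,
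$$
\begin{aligned}
|Y\circ X_f-Y_f|&\le|Y\circ\sigma-Y_f|+C|\sigma-X_f|\\
&\le\sqrt{1+C^2\beta}\;\|(\sigma-X_f,Y\circ\sigma-Y_f)\| ,
\end{aligned}
$$
which gives the third bound. ∎

### B. The mollified route as a reference curve

**Lemma 3.** Let $f$ be paced and feasible on $[a,b]$. Then $f*\varphi_\rho$, restricted to $[a+\rho,b-\rho]$ and parametrized by arc length, is a reference curve. It gives a chart for $f$ on $[a+10\rho,b-10\rho]$.

*Proof.* Let $F=\gamma\circ s$ be a $0$-solution. On $\gamma$, an arc of length $O(\rho)$ exceeds its chord by $O(\rho^3)$. Assumption 1 and the continuity of $s$ thus give
$$\rho/3\le s(t+\rho)-s(t)\le3\rho. \tag{10}$$
Fix $t_0$ and normalize $s(t_0)=0$. Use Cartesian coordinates $(x,y)\in\mathbb R\times\mathbb R^{n-1}$ with origin $F(t_0)$ and first axis tangent to $\gamma$. For $t\in[a,b]$ with $|t-t_0|\le10\rho$,
$$f(t)=(s(t),0)+O(\beta).$$
Write $f*\varphi_\rho=(\bar x,\bar y)$. The derivative of $s*\varphi_\rho$ is the convolution of $\varphi_\rho$ with the positive measure $ds$. By (10), it is at least $\varphi(1/2)/3$. Consequently,
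$$\bar x'\ge c,\qquad|\bar x^{(j)}|\le C\rho^{1-j},\qquad|\bar y^{(j)}|\le C\rho^{2-j}\qquad(0\le j\le3).$$
By the chain rule, the mollified curve is locally a graph $y=H(x)$ with $|H^{(j)}|\le C\rho^{2-j}$ for $j\le3$. Hence it is a reference curve.

Now let $t_0\in[a+10\rho,b-10\rho]$ and $|t-t_0|\le\rho$. The function $x\mapsto|(x,H(x))-f(t)|^2$ has second derivative at least $2-O(\beta)$, and it is $O(\beta^2)$ at $x=s(t)$. It therefore has a unique minimizer, located at $s(t)+O(\beta)$. By (10), the corresponding point of $f*\varphi_\rho$ has parameter in $(t-2\rho,t+2\rho)$. So this point does not depend on $t_0$, and it varies continuously with $t$.

Let $\rho X_f(t)$ be its arc-length parameter. Then $f=\Psi(X_f,Y_f)$ with $Y_f=O(1)$, and locally $\rho X_f=s+\text{const}+O(\beta)$. The remaining requirements of Definition 2 follow from (10). ∎

**Remark 3.** By Lemmas 2 and 3, mollifying a paced feasible route at width $\rho$ gives a curve of curvature $O(\kappa)$ within Fréchet distance $O(\delta)$, however many corners interact. Mollification is thus optimal up to a constant factor, and by Example 1 this factor is at least two.

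### C. The generator

**Proposition 2 (Joining curves).** Let $f$ be paced, and let $F_0,F_1$ be $0$-solutions on an interval $[a,b]$ of length $\varepsilon/2$. Then there is a $C(N^{-4/3}+\beta)$-solution on $[a,b]$ that equals $F_0$ on $[a,a+\rho]$ and $F_1$ on $[b-\rho,b]$.

*Proof.* Use the chart of Lemma 3 on $I=[a+10\rho,b-10\rho]$, and write $F_i=\Psi(\sigma_i,Y_i\circ\sigma_i)$ as in Lemma 2. Then $|\sigma_i-X_f|\le2\rho$. Shift $X$ so that $X_f(a+12\rho)=0$, and put $N'=X_f(b-12\rho)\ge cN$. Both $\sigma_i$ are negative on the first subinterval of $I$ of length $\rho$, and both exceed $N'$ on the last one. In particular, both $Y_i$ are defined on $[0,N']$.

We first construct the curve. Each point of $[0,N']$ is a value of $X_f$, so $e=Y_1-Y_0$ satisfies $|e|\le2+C\beta\le3$ there. Choose $P$ with $P''=K$, and apply Proposition 1 on $[0,N']$ to the functions $(Y_i+P)/(1+C\beta)$. After undoing the scaling, we obtain $Y=Y_0+\chi e+w$ with
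$$|Y''+K|\le1+\eta,\qquad|w|\le\tfrac1{20}\theta|e|^2+\eta,$$
where $\eta=C(N^{-4/3}+\beta)$. Extend $(Y,\chi)$ by $(Y_0,0)$ to the left and by $(Y_1,1)$ to the right. Then $Y\in C^{1,1}$, and $Y'=O(1)$ by (1). By Lemma 2, its graph has curvature at most $1+C\eta$.

We next match the curve to $f$. Define $\sigma(t)$ by
$$\sigma=(1-\chi(\sigma))\,\sigma_0(t)+\chi(\sigma)\,\sigma_1(t).$$
Since $|\sigma_1-\sigma_0|\le4\rho$, the right-hand side is a uniform contraction in $\sigma$. It is also continuous and nondecreasing in $t$. Hence $\sigma(t)$ is well defined, continuous and nondecreasing. Put $F=\Psi(\sigma,Y\circ\sigma)$. If $\sigma(t)\le0$, then $F(t)=F_0(t)$, and if $\sigma(t)\ge N'$, then $F(t)=F_1(t)$. These cases cover, respectively, the first and last subintervals of $I$ of length $\rho$.

It remains to bound the deviation when $0<\sigma(t)<N'$. Evaluate $\chi,\theta,e,w$ at $\sigma=\sigma(t)$, and put
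$$p_i=(\sigma_i,Y_i(\sigma_i)),\qquad z=(X_f,Y_f),\qquad\Delta=\|p_1-p_0\| .$$
Let $\bar p=(1-\chi)p_0+\chi p_1$. Then $\|\bar p-z\|^2\le(1+C\beta)^2-\theta\Delta^2$, and so
$$\|\bar p-z\|\le1+C\beta-\theta\Delta^2/3 .$$
The first coordinate of $\bar p$ is $\sigma$. Its second coordinate differs from $(Y_0+\chi e)(\sigma)$ by at most
$$C\big((1-\chi)|\sigma_0-\sigma|+\chi|\sigma_1-\sigma|\big)\le C\theta\rho\Delta\le\theta\Delta^2/12+C\beta .$$
Finally, $|e|\le(1+C\rho)\Delta\le2\Delta$, which gives $|w|\le\theta\Delta^2/5+\eta$. Since $\frac1{12}+\frac15<\frac13$, these three bounds add up to
$$\|(\sigma,Y(\sigma))-z\|\le1+C\eta .$$
Lemma 2 converts this into $|F-f|\le(1+C\eta)\delta$. We extend $F$ to $[a,b]$ by $F_0$ and $F_1$, using Remark 2. ∎

*Proof of the upper bounds in Theorems 1–3.* Let $I_j=[j\varepsilon/2,(j+1)\varepsilon/2]$ for $j\in\mathbb Z$. The generator has two stages:

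1. Choose a $0$-solution $F_j$ on $I_{j-1}\cup I_j$, by a rule that depends only on the restriction of $f$ to that interval.
2. On $I_j$, join $F_j$ to $F_{j+1}$ as in Proposition 2, by a rule that depends only on these two solutions and on $f|_{I_j}$.

If one of the two solutions does not exist, return $f$ on $I_j$. Common endpoints are assigned to the interval on their right.

For $t\in I_j$, the output uses $f$ only on $I_{j-1}\cup I_j\cup I_{j+1}\subset[t-\varepsilon,t+\varepsilon]$. Suppose that $f$ is feasible on every interval of length $\varepsilon$. Then the output equals $F_j$ within distance $\rho$ of $j\varepsilon/2$. By Remark 2, it is a $C(N^{-4/3}+\beta)$-solution on $\mathbb R$. For Theorem 2, use timed solutions and join them by Proposition 1. ∎

**Remark 4 (Smoothness).** If the output is $\gamma\circ s$, it can be replaced by $(\gamma*\varphi_\beta)\circ s$, which traces a regular $C^\infty$ curve. This moves points by $O(\beta^2)$, keeps the speed of the curve above $1-O(\beta^2)$, and does not increase the supremum of its second derivative. The loss grows by $O(\beta)$, and the window by at most $\rho$.

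## VI. Limits of every finite window

### A. A slalom

We construct an input that can be followed for a long time, but not forever. The vehicle meets each turn by delaying its next steering reversal, and these delays accumulate. The starting point is the alternating quadratic spline familiar from extremal interpolation [6].

For $\ell\ge10$, put $a=\ell^{-2}$. For $i\in\mathbb Z$ and $|x|\le\ell/2$, define
$$p(i\ell+x)=(-1)^i\Big(\frac{\ell^2}8-\frac{x^2}2\Big),$$
$$f_\ell(i\ell+x)=p(i\ell+x)+(-1)^i(1+a)\max\{1-|x|,0\}.$$
Note that $p\in C^{1,1}$ and $|p''|=1$.

**Lemma 4.** The following statements hold:

1. On every interval of length $\ell^3/20$ there is $g\in C^{1,1}$ with $|g''|\le1$ and $|g-f_\ell|\le1$.
2. No $g\in C^{1,1}(\mathbb R)$ satisfies both $|g''|\le1+\ell^{-4}$ and $|g-f_\ell|\le1+\ell^{-4}$.

*Proof.* For the first statement, we may assume by symmetry that the interval lies in $[0,m\ell]$, where $m=\lfloor\ell^2/12\rfloor$. Set $u_0=0$. Given $0\le u_i\le1/(2\ell)$, the intermediate value theorem provides $d_i\in[u_i,1/\ell]$ with
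$$d_i=u_i+(2a+d_i^2)/\ell .$$
Put $u_{i+1}=2d_i-u_i$. Then $u_i\le u_{i+1}\le u_i+6\ell^{-3}$, so $u_i\le1/(2\ell)$ for all $i\le m$.

On $[i\ell,(i+1)\ell]$, let $(-1)^iy$ start with value $a$ and slope $u_i$. Let its second derivative be $-2$ on $[(i+\frac12)\ell,(i+\frac12)\ell+d_i]$ and zero elsewhere. Its final slope is $u_i-2d_i=-u_{i+1}$, and its final value is
$$a+\ell(u_i-d_i)+d_i^2=-a .$$
The pieces therefore form a $C^{1,1}$ function $y$, with $|y'|\le1/(2\ell)$ and $|y|\le a+1/4$.

The function $g=p+y$ has $|g''|=1$, since $y$ only delays the sign changes of $p''$. For $|x|\le1$,
$$(-1)^i(f_\ell-g)(i\ell+x)=1-(1+a)|x|-u_ix\in[-1,1].$$
Elsewhere $|f_\ell-g|=|y|\le1$.

For the second statement, such a $g$ would be bounded and would satisfy $(-1)^ig(i\ell)\ge\ell^2/8+a/2$. For a large integer $j$, let
$$h(i\ell+x)=(-1)^{i+1}(1-2|x|/\ell)\qquad(1\le i\le j,\ |x|\le\ell/2),$$
and let $h=0$ elsewhere. The measure $h''$ has mass $4(-1)^i/\ell$ at $i\ell$, together with two masses of size $2/\ell$ at the ends of its support. Hence
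$$\frac{j\ell}2\sup|g''|\ge\int hg''\ge\frac{4j}\ell\Big(\frac{\ell^2}8+\frac a2\Big)-\frac4\ell\sup|g| .$$
Letting $j\to\infty$ gives $\sup|g''|\ge1+4\ell^{-4}$, a contradiction. ∎

We use the following consequence of locality.

**Lemma 5.** Let $T$ have window $\varepsilon$ and loss at most $\eta\le1$. Suppose that, on every interval of length $3\varepsilon$, the path $f$ agrees with some paced path that is feasible on $\mathbb R$. Then $Tf$ is an $\eta$-solution for $f$. The same holds, without pacing, in the timed problem.

*Proof.* On the middle third of such an interval, $Tf$ agrees with the output for the feasible path. So $Tf$ is an $\eta$-solution on every interval of length $\varepsilon$, and Remark 2 applies. ∎

*Proof of the lower bound in Theorem 2.* Normalize $\kappa=\delta=1$, and take $\ell=(60N)^{1/3}$ and $f=f_\ell\mathbf e_1$. By Lemma 4, $f$ has a timed $0$-solution $F$ on each interval of length $3N$. Extending $F$ affinely and $f-F$ by constants gives a feasible input on $\mathbb R$. By Lemma 5, a generator of loss $\ell^{-4}$ would produce a timed $\ell^{-4}$-solution for $f$. Its first component would contradict Lemma 4. ∎

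**Proposition 3 (The slalom with curvature).** For every $n\ge2$ we have $\eta^*\ge cN^{-4/3}-C\beta$.

*Proof.* Let $\ell=(60N)^{1/3}$ and $q=p*\varphi$. Since $\varphi$ is even, $|q-p|\le1/2$. Also $|q''|\le1$ and $|q'''|\le C$. Put $\lambda=1-C_1\beta$, where $C_1$ is a large absolute constant. Let $\Gamma$ be the planar reference curve with $K=\lambda q''\mathbf e_1$, and define
$$f(\rho X)=\Psi\big(X,\lambda(f_\ell-q)(X)\,\mathbf e_1\big).$$
Then $\Psi$ is a chart for $f$ on $\mathbb R$, with $X_f(t)=t/\rho$.

On an $X$-interval of length $3N$, take $g$ from Lemma 4 and set
$$F(\rho X)=\Psi\big(X,\lambda(g-q)(X)\,\mathbf e_1\big).$$
Then $|F-f|\le\delta$. By (1) and Lemma 2, $F$ has speed $1+O(\beta)$ and curvature at most $\lambda+O(\beta)$, which is at most $1$ for large $C_1$. Extend $F$ along its tangent rays at unit speed, and extend $f-F$ by constants. The resulting input is paced and feasible on $\mathbb R$. By Lemma 5, a generator of loss $\eta\le1$ therefore gives an $\eta$-solution for $f$ on $\mathbb R$.

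Let $Y$ represent any such solution as in Lemma 2. The function $\tilde g=q+\langle Y,\mathbf e_1\rangle/\lambda$ satisfies
$$|\tilde g''|\le1+\eta+C\beta,\qquad|\tilde g-f_\ell|\le1+\eta+C\beta$$
on $\mathbb R$. Lemma 4 gives $\eta+C\beta>\ell^{-4}$. ∎

### B. Long-range dependence in three dimensions

The directions of the lines that meet disjoint balls in a given order form a convex set [11]. We exploit the failure of this convexity for overlapping balls. Three nearby waypoints, helped by a fourth, form a gate that can be crossed in two separated ranges of directions. The curvature limit then carries the choice from each gate to the next.

**Proposition 4 (One waypoint affects the whole path).** Let $n\ge3$. There are two paced, feasible polygonal routes $f^+$ and $f^-$ that differ in one waypoint and have the following property. Every $(\beta/200)$-solution for $f^\pm$ traces a graph $X\mapsto(\rho X,\beta Y(X))$ with
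$$\pm(-1)^i\langle Y'(3i),\mathbf e_2\rangle\ge0.8\qquad\text{for all }i\in\mathbb Z .$$

*Proof.* We take a straight reference curve. Then $K=0$ and $\Psi(X,Y)=(\rho X,\beta Y)$, and the first statement of Lemma 2 holds with no error. In the plane spanned by $\mathbf e_1,\mathbf e_2\in\mathbb R^{n-1}$, let
$$\omega_1=\Big(-\frac{\sqrt3}2,-\frac12\Big),\qquad\omega_2=(0,1),\qquad\omega_3=\Big(\frac{\sqrt3}2,-\frac12\Big).$$
Put $\xi_k=2\langle\omega_k,\mathbf e_1\rangle$ and $\tau=1/100$. Let $Z^\pm$ be piecewise affine, with the following nodes for each $i\in\mathbb Z$. We call these nodes gate $i$.

| $X-3i$ | $-\tau$ | $\beta\xi_k$, for $k=1,2,3$ | $\tau$ | $2\tau$ |
|---|---|---|---|---|
| $Z^\pm(X)$ | $0$ | $(1+\beta/5)\,\omega_k$ | $-(1-\tau^2)\,\mathbf e_1$ | $0$ |

We add one detour, with value $0$ at $3/2-\tau$ and $3/2+\tau$, and value $\pm\frac32\mathbf e_2$ at $3/2$. The routes $f^\pm(t)=(t,\beta Z^\pm(t/\rho))$ are paced.

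For a slope $M=(M_1,M_2,\dots)$, write $m_k=\langle M,\omega_k\rangle$ and $A_k=m_k^2+2\xi_km_k$. We have
$$\sum_k\omega_k=0,\qquad\sum_kA_k=\tfrac32\big(M_1^2+4M_1+M_2^2\big). \tag{11}$$

*Feasibility.* At gate $i$, take $M=\pm(-1)^i\mathbf e_2$. By (11), there is a vector $q=O(1)$ in the span of $\mathbf e_1,\mathbf e_2$ with $2\langle q,\omega_k\rangle=\frac12-A_k$ for $k=1,2,3$. For $|X-3i|\le2\tau$, put
$$Y(X)=\beta q+(X-3i)M .$$
Match the node at $3i+\beta\xi_k$ to the point of this line at $3i+\beta(\xi_k+m_k)$. These points occur in the correct order, because the numbers $\xi_k+m_k$ are
$$-\sqrt3-M_2/2,\qquad M_2,\qquad\sqrt3-M_2/2 .$$
The squared $\|\cdot\|$-distance of each matched pair is
$$1+\beta\Big(\frac25-2\langle q,\omega_k\rangle-A_k\Big)+O(\beta^2)=1-\frac\beta{10}+O(\beta^2)<1 .$$
Match the other three nodes at equal values of $X$. At $3i+\tau$ the squared distance is $1-\tau^2+\tau^4+O(\beta)<1$, and at the remaining two it is at most $4\tau^2+O(\beta)$. Interpolate the matching linearly. By convexity of the norm, the distance is at most one throughout the gate.

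Join consecutive lines by cubic Hermite interpolation. Up to $O(\beta)$ in $C^2$, each joining piece is a parabola in the direction $\pm(-1)^i\mathbf e_2$, of height $3/4+\tau$ and with second derivative of size $2/(3-4\tau)<0.7$. The curvature is therefore less than one. Between gates, matching equal values of $X$ gives distance less than $0.8$, also along the detour. Thus both routes are feasible.

*Rigidity.* Let $Y$ represent a $(\beta/200)$-solution. By Lemma 2,
$$Y'=O(1),\qquad|Y''|\le1+O(\beta),\qquad|Y-Z^\pm|\le1+O(\beta).$$
Fix $i$ and let $M=Y'(3i)$. Suppose that the node at $3i+\beta\xi_k$ is matched to $X=3i+\beta s$. Then
$$\beta(s-\xi_k)^2+|Y(3i+\beta s)-(1+\beta/5)\omega_k|^2\le1+\frac{3\beta}{200}.$$
Use the inequality $|v|^2\ge-2\langle v,\omega_k\rangle-1$ and Taylor's formula to obtain
$$(s-\xi_k)^2-2sm_k-2\beta s^2+\frac25-\frac2\beta\langle Y(3i),\omega_k\rangle\le\frac3{200}.$$
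The minimum over $s$ of the sum of the first three terms is $-A_k+O(\beta)$. Hence
$$\frac25-A_k-\frac2\beta\langle Y(3i),\omega_k\rangle\le\frac3{200}+O(\beta). \tag{12}$$
The three numbers $\langle Y(3i),\omega_k\rangle$ are thus at least $-C\beta$, and their sum is zero. So the first two components $Y_1,Y_2$ of $Y$ are $O(\beta)$ at every point $3i$. Summing (12) and using (11) also gives
$$M_1^2+4M_1+M_2^2\ge0.77-O(\beta).$$

Taylor's formula on $[3i,3i+3]$ gives $M_1\ge-2$. On $[3i,3i+\tau]$ it gives $M_1\le2\tau$, because $Y_1(3i+\tau)\le\tau^2+O(\beta)$. Therefore $M_1^2+4M_1<0.09$, and $|M_2|\ge0.8$.

The error bound for the trapezoidal rule gives
$$|Y_2'(3i)+Y_2'(3i+3)|\le\tfrac23|Y_2(3i+3)-Y_2(3i)|+\tfrac32\sup|Y''|<1.6 .$$
Hence the signs of $Y_2'(3i)$ alternate. Finally, the detour gives
$$\tfrac12-O(\beta)\le\pm Y_2(3/2)\le\pm\tfrac32Y_2'(0)+\tfrac98+O(\beta),$$
which excludes $\pm Y_2'(0)\le-0.8$. This fixes all the signs. ∎

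*Proof of the lower bounds in Theorems 1 and 3.* A generator with a finite window returns the same output for $f^+$ and $f^-$ at all sufficiently negative times. By Proposition 4, these outputs cannot both be $(\beta/200)$-solutions. Thus $\eta^*\ge\beta/200$ for $n\ge3$. Together with Proposition 3, this proves the second statement of Theorem 1. Proposition 3 alone proves the third.

For Theorem 3, the route in Proposition 3 is feasible on every interval of length $\varepsilon$, and each of its global $\eta$-solutions has $\eta\ge cN^{-4/3}-C\beta$. If $n\ge3$, also consider $f^+$ with a second copy of its detour after gate $j$, where $j$ is odd and large. An interval of length $\varepsilon$ meets at most one detour, so the route is feasible on it. In a global $(\beta/200)$-solution, the rigidity argument would make $Y_2'(0)$ and $Y_2'(3j)$ both positive, contradicting alternation. The two examples together give the claimed order. ∎

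**Remark 5.** The routes $f^+$ and $f^-$ agree on a half-line extending into the past. For $n\ge3$, the lower bound $\beta/200$ therefore also holds for generators with unlimited memory and finite preview, such as receding-horizon planners.

## VII. Conclusions

For paced feasible routes, small $\kappa\delta$ and large $N$, we have shown that the optimal loss of a sliding-window generator has order $N^{-4/3}+\kappa\delta$ in dimension at least three. It is attained by solving the problem on overlapping windows and joining the solutions with a corrected blend in the coordinates of the mollified route. For bounded acceleration the order is $N^{-4/3}$ in every dimension. In that setting, a window of order $\eta^{-3/4}\sqrt{\delta/\kappa}$ is necessary and sufficient for a small loss $\eta$.

Three questions are not settled here. In the plane, our bounds match only when $\kappa\delta\le cN^{-4/3}$. The lower bound $N^{-4/3}$ is proved for two-sided windows, and unlimited memory might improve it. Finally, our results concern the information that a generator needs. The correction in Proposition 1 solves a convex feasibility problem on one window, but we have not analyzed the cost of a numerical implementation.
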